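# On PIR From Coded Databases Over Gaussian MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Private Information Retrieval (PIR) over a Gaussian Multiple Access Channel (MAC) when the $N$ databases hold coded shares of the messages. Each message is encoded separately and must be recoverable from any $K$ shares, where $2\le K<N$. The storage code is part of the design.

With minimum (MDS) storage, unit gains and power $P$ per database, we show that the capacity for many messages is close to $\frac12\log(1+(N-K)P)$. The gap is at most 6 bits at every power when $K\le 15N/16$. As $P\to\infty$, it is less than 1.66 bits for all $N$ and $K$. The first bound extends, in expectation and with 3 more bits, to Gaussian fading. Thus, the factor $1-K/N$ that multiplies the rate over orthogonal links moves inside the logarithm. The storage codes are built from superconcentrators and from the polar transform.

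We then allow each share to be any fixed fraction larger than $1/K$ of a message. For gains that split into two groups of equal total magnitude, we determine the capacity exactly as the power, and then the number of messages, grows. It is one bit below the capacity of fully cooperating databases without privacy, which is the performance previously attained with full replication.

## I. Introduction

In PIR, a user downloads one of $M$ messages from $N$ databases, and no single database may learn which message was chosen [1]. For replicated databases and noiseless orthogonal links, the capacity was found in [2].

Replication is expensive, and storage systems commonly use erasure codes instead. With an $(N,K)$ MDS code, the PIR capacity tends to $1-K/N$ as $M$ grows [3], and a simple linear scheme attains this value [4]. Over orthogonal links, saving storage therefore costs a fixed fraction of the rate.

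Over a MAC, the channel itself can combine the answers, and separating retrieval from channel coding may be suboptimal [5]. Shmuel and Cohen [6] exploited this on the Gaussian MAC using compute-and-forward [9]. Elimelech and Cohen [7] divided the databases into two groups and balanced their gains. With many databases, their rate is within one bit of the capacity without privacy. For two databases with unit gains, they later proved that this bit is necessary as the power and the number of messages grow [8]. These works assume full replication, so that the databases in a group can send the same signal.

We ask how much of this performance survives when the storage is coded. There are two obstacles. First, MDS-coded databases hold pairwise independent data, so their signals cannot add coherently. Second, unwanted messages cancel only along parity checks of the storage code, and every such check involves at least $K+1$ databases. Computing one check at a time costs $\frac12\log(K+1)$ bits, which at a fixed code rate removes the entire benefit of having many databases.

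We overcome the second obstacle by sending all the checks together. The cost is then governed by the determinant of the lattice they generate, which can be small even though each check is long. The contributions are as follows.

- We construct MDS codes and a PIR scheme that, for unit gains and $K\le15N/16$, come within 6 bits of a many-message converse at every power. The bounds also cover arbitrary code rates and nonzero gains.
- For unit gains and high power, a second construction reduces the gap to less than 1.66 bits for all $2\le K<N$, and to less than 0.87 bit when $K\le N/2$.
- For fixed $M$ and high power, any fixed fraction of extra storage restores the rate of [7]. This rate is optimal as $M$ grows when the gains split evenly.

Several ingredients come from earlier work. Canceling a random codeword by a parity check follows [4], and the modulo-lattice receiver follows [10]. A determinant plays a similar role in successive integer-forcing [11]. Valiant [12] observed that superconcentrators yield matrices with nonzero minors. The polar transform is due to Arıkan [15]. The converses use the noisy copy of an answer introduced in [8], and the last scheme superposes two schemes of [7].

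## II. System Model and Problem Statement

### A. Notational Conventions

The symbol $\log$ denotes the base-2 logarithm, and $[N]=\{1,\dots,N\}$. If the columns of a matrix $B$ are assigned to databases, $B_k$ and $B_S$ denote the columns of database $k$ and of a set $S$ of databases.

### B. System Model

The messages $W_1,\dots,W_M$ are independent and uniform over $\mathbb F_p^L$, with $p$ prime. A *$(K,\mu)$ storage code* maps each message separately to $N$ shares $W_i^{(1)},\dots,W_i^{(N)}$. Each share takes at most $p^{\mu L}$ values, and any $K$ shares determine the message. Database $k$ stores the $k$th share of every message.

Necessarily $\mu\ge1/K$. When $\mu=1/K$ the code is *MDS*. Any $K$ shares are then in bijection with the message, so they are independent.

The user wants $W_\theta$, where $\theta$ is uniform over $[M]$. Let $Q$ consist of $\theta$ and all of the user's randomness. It is independent of the messages. In a single round, database $k$ receives a query $Q_k$, which is a function of $Q$. It answers with $\mathbf x_k\in\mathbb R^n$, a function of $Q_k$ and its shares. Privacy requires
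$$I(\theta;Q_k,\mathbf x_k,W_1,\dots,W_M)=0\quad\text{for all }k.$$
Equivalently, the law of $Q_k$ does not depend on $\theta$. The user observes
$$\mathbf y=\sum_{k=1}^Nh_k\mathbf x_k+\mathbf z,\qquad \mathbf z\sim\mathcal N(0,I_n),\qquad \mathbb E\|\mathbf x_k\|^2\le nP,$$
and decodes from $(\mathbf y,Q)$. As in [7], the gains are known to all and constant during a retrieval. We assume they are nonzero, and write
$$P_k=h_k^2P,\qquad P_1\le\dots\le P_N,\qquad r=N-K.$$

### C. Performance Metric

The rate is $L\log p/n$, and the upload is not counted. The capacity $C_M(K,\mu)$ is the supremum of the rates achievable with vanishing error probability, over all primes $p$, all $(K,\mu)$ storage codes and all private schemes.

### D. Lattices & Linear Codes

For a lattice $\Lambda\subset\mathbb R^m$, let $V(\Lambda)$ be the volume of its Voronoi region and $\sigma^2(\Lambda)$ the second moment of that region per dimension. Put $G(\Lambda)=\sigma^2(\Lambda)/V(\Lambda)^{2/m}$. We use three standard facts.

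- **(F1)** There are lattices with $G(\Lambda)\to1/(2\pi e)$ as $m\to\infty$ [16].
- **(F2)** Consider a memoryless additive-noise channel whose input group is a vector space over $\mathbb F_p$. A code ensemble in which the difference of any two codewords is uniform achieves the mutual information of the uniform input. In particular, linear codes do [17, Sec. 6.2].
- **(F3)** An i.i.d. source over such a vector space can be recovered from side information and a linear hash of any rate above the conditional entropy [18].

**Lemma 1:** *Let $\Lambda_c\subset\Lambda_f\subset\mathbb R^m$ be lattices. Let $\mathbf s$ be a random element of $\Lambda_f/\Lambda_c$, and let $\tilde{\mathbf y}=[\mathbf s+\mathbf z]\bmod\Lambda_c$, with $\mathbf z$ standard Gaussian and independent of $\mathbf s$. Then*
$$H(\mathbf s|\tilde{\mathbf y})\le\tfrac m2\log\big(2\pi e(1+\sigma^2(\Lambda_f))\big)-\log V(\Lambda_f).\tag{1}$$
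*If $\mathbf s$ is uniform, then*
$$I(\mathbf s;\tilde{\mathbf y})\ge\log V(\Lambda_c)-\tfrac m2\log\big(2\pi e(1+\sigma^2(\Lambda_f))\big).\tag{2}$$

*Proof:* Let $\mathbf u$ be independent and uniform over the Voronoi region of $\Lambda_f$. On the torus $\mathbb R^m/\Lambda_c$,
$$H(\mathbf s|\tilde{\mathbf y})+\log V(\Lambda_f)=h(\mathbf s+\mathbf u|\tilde{\mathbf y})\le h(\mathbf u-\mathbf z).$$
Reduction modulo $\Lambda_c$ does not increase entropy, so the Gaussian maximum-entropy bound gives (1). Subtracting (1) from $H(\mathbf s)=\log(V(\Lambda_c)/V(\Lambda_f))$ gives (2). ∎

## III. Main Results

The benchmark for MDS storage is the sum capacity of the $r$ weakest databases with independent inputs,
$$\bar C=\frac12\log\Big(1+\sum_{k=1}^rP_k\Big).$$

**Theorem 1:** *Let $2\le K<N$. For all nonzero gains and every $P>0$,*
$$\limsup_{M\to\infty}C_M(K,1/K)\le\bar C.\tag{3}$$
*Moreover, for every $M$,*
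$$C_M(K,1/K)\ge\frac1{2r}\sum_{k=1}^r\log(rP_k)-4.48-\frac12\log\log\frac{16N}r.\tag{4}$$
*The rate in (4) is approached by scalar linear MDS codes over large prime fields. These codes do not depend on the gains, the power or $M$.*

**Corollary 1:** *Let $2\le K<N$ and $\Delta=4.5+\frac12\log\log(16N/r)$. For every $M$ and $P$, unit gains give*
$$\bar C-C_M(K,1/K)\le\Delta.$$
*For i.i.d. $\mathcal N(0,1)$ gains, the expectation of this difference is at most $\Delta+3$. If $K\le15N/16$, then $\Delta\le6$.*

In particular, for a fixed power and a fixed code rate below one, the many-message capacity is $\frac12\log N+O(1)$. At high power, a different storage code gives a smaller gap.

**Theorem 2:** *Let $2\le K<N$, let the gains equal one, and put $\alpha=r/N$. For every $M$,*
$$\liminf_{P\to\infty}\big[C_M(K,1/K)-\bar C\big]\ge-g(\alpha),$$
*where*
$$g(\alpha)=\frac{1-\alpha}{2\alpha}\log\frac1{1-\alpha}+\frac5{8\alpha}\Big(1-\alpha^{3/2}-(1-\alpha)^{3/2}\Big).$$

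The function $\alpha g(\alpha)$ is concave and vanishes at zero, so $g$ is decreasing. Hence $g\le\frac12\log e+\frac{15}{16}<1.66$. Also, $g(1/2)<0.87$, and $g\to0$ as $K/N\to0$.

### A. Storage Above the MDS Point

Let $\Gamma=P(\sum_k|h_k|)^2$. Fully cooperating databases without a privacy constraint have capacity $\frac12\log(1+\Gamma)$. For disjoint nonempty sets $\mathcal S_1,\mathcal S_2\subset[N]$, put $\tilde h_j=\sum_{k\in\mathcal S_j}|h_k|$, labeled so that $\tilde h_1\le\tilde h_2$.

**Theorem 3:**

*(a) Let $K<N$ and $\mu>1/K$. For all nonzero gains, all such sets and every fixed $M$,*
$$\liminf_{P\to\infty}\Big[C_M(K,\mu)-\tfrac12\log(\tilde h_1^2P)\Big]\ge0.$$

*(b) For all $K$, $\mu$, $M$ and $P$,*
$$C_M(K,\mu)\le\frac12\log\Big(1+\frac\Gamma4\Big(1+\frac1M\Big)\Big)+\frac{\log(1+M)}{2M}.$$

*(c) If $1/N\le\mu<1/(N-1)$, then $C_M(N,\mu)\to0$ as $M\to\infty$, for every $P$.*

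Suppose the gains split evenly, so that $\tilde h_1^2P=\Gamma/4$. This holds for unit gains and even $N$. Parts (a) and (b) then give
$$\lim_{M\to\infty}\ \limsup_{P\to\infty}\Big|C_M(K,\mu)-\big(\tfrac12\log(1+\Gamma)-1\big)\Big|=0.$$
With $K=N-1$, the one-bit gap of [7] is attained at high power with any total storage above $N/(N-1)$ times the library, whereas replication uses $N$ times the library. By part (c), below that threshold the many-message capacity is zero.

Sections IV–VI prove the achievability claims. The converses are in Appendix A, and Corollary 1 is proved in Appendix B.

## IV. A PIR Scheme for MDS-Coded Databases

### A. A Parity-Check Matrix With Small Minors

We begin with a standard random-graph estimate.

**Lemma 2:** *Let $a,b,s,D$ be positive integers with $b\le a$, $b<s$, $D\ge2$ and*
$$(e^2a/s)(b/s)^{D-2}\le1/2.$$
*There is a bipartite graph with $a$ left vertices of degree at most $D$ and $s$ right vertices, in which every set of at most $b$ left vertices can be matched.*

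*Proof:* Give each left vertex $D$ independent uniform neighbors. Hall's condition fails with probability at most
$$\sum_{j=1}^b\binom aj\binom sj\Big(\frac js\Big)^{Dj}\le\sum_{j=1}^b\Big[\frac{e^2a}s\Big(\frac js\Big)^{D-2}\Big]^j\le\sum_{j=1}^b2^{-j}<1.\qquad∎$$

An *$s$-superconcentrator* is a directed acyclic graph with $s$ inputs and $s$ outputs, in which any $j$ inputs are joined to any $j$ outputs by $j$ vertex-disjoint paths. For every $s$, one exists with at most $40s$ edges [13].

**Lemma 3:** *Let $A=128\log(16N/r)$. There is an $r\times N$ matrix $B$ over $\mathbb Z[x]$ such that, for every $r$-set $S$, the polynomial $\det B_S$ is nonzero and the sum of its squared coefficients is at most $A^r$.*

*Proof:* In a directed acyclic graph with $N$ inputs and $r$ outputs, a *linking* of $S$ is a system of vertex-disjoint paths from $S$ onto the outputs. We first build a graph in which each $r$-set has at least one linking and at most $A^r$.

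If $r<512$, take the complete bipartite graph. It has $r!\le512^r\le A^r$ linkings for each $S$.

Otherwise, let $t=\lceil r/64\rceil\le9r/512$, and take a $2t$-superconcentrator with at most $80t$ edges. Call $t$ of its inputs *overflow vertices*. Add two layers of edges using Lemma 2.

1. Join the $N$ inputs to the $r$ outputs and the $t$ overflow vertices, with $(a,b,s)=(N,r,r+t)$. Since $\ln(1+t/r)\ge1/65$, we may take
$$D=\lceil2+65\ln(2e^2N/r)\rceil\le65\ln(16N/r).$$
2. Join the $2t$ outputs of the superconcentrator to the $r$ outputs, with the latter as left vertices and $(a,b,s)=(r,t,2t)$. Degree 11 suffices, because $r/t\le64$.

Given $S$, match it through the first layer. If $j$ overflow vertices are used, exactly $j\le t$ outputs remain free. Match these through the second layer, and complete the paths inside the superconcentrator. Thus a linking exists.

A linking is determined by its first edges, the last edges of its overflow paths, and the superconcentrator edges it uses. Their number is therefore at most
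$$D^r\,11^t\,2^{80t}\le(2.8D)^r\le A^r.$$

Now number the edges, and give edge $i$ the weight $x^{2^i}$. The weight of a path is the product of its edge weights. Let $B_{jk}$ be the total weight of the paths from input $k$ to output $j$. By Lindström's lemma [14], $\det B_S$ is the signed sum of the weights of the linkings of $S$. Distinct linkings have distinct edge sets, and so give distinct monomials. ∎

### B. Coding Scheme

Let $m\ge2$ be a power of two exceeding the degrees of all the minors in Lemma 3. Identify $\mathcal O=\mathbb Z[x]/(x^m+1)$ with $\mathbb Z^m$. Since $x^m+1$ is irreducible, $\mathcal O$ is an integral domain, and the minors are nonzero in it. The $k$th column of $B$ acts as an $rm\times m$ integer matrix, also denoted $B_k$.

**Lemma 4:** *There is a real $rm\times rm$ matrix $F$ such that $\|FB_k\|_{\mathrm F}^2\le rmP_k$ for all $k$, and*
$$\frac1{rm}\log|\det F|\ge\frac1{2r}\sum_{k=1}^r\log(rP_k)-\frac12\log(eA).$$

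*Proof:* Maximize $\ln\det\Sigma$ over positive definite $\Sigma$, subject to $\operatorname{tr}(\Sigma B_kB_k^T)\le rmP_k$ for all $k$. The maximum is attained because $\sum_kB_kB_k^T$ is positive definite. The optimality conditions give
$$\Sigma^{-1}=\sum_k\lambda_kB_kB_k^T,\qquad\lambda_k\ge0,$$
with $\lambda_k=0$ for every slack constraint. Multiplying by $\Sigma$ and taking traces gives $\sum_k\lambda_kP_k=1$.

Multiplication by $x$ is an orthogonal map whose eigenvalues are the roots $\zeta$ of $x^m+1$. Diagonalize it and apply the Cauchy–Binet formula. With $\lambda_S=\prod_{k\in S}\lambda_k$,
$$
\begin{aligned}
(\det\Sigma)^{-1/m}&=\prod_\zeta\Big(\sum_{|S|=r}\lambda_S|\det B_S(\zeta)|^2\Big)^{1/m}\\
&\overset{(a)}\le A^r\sum_{|S|=r}\lambda_S\ \overset{(b)}\le\ \frac{A^r}{r!\,P_1\cdots P_r}.
\end{aligned}
$$
Here (a) follows from the arithmetic–geometric mean inequality, Parseval's identity and Lemma 3. Step (b) uses $\prod_{k\in S}P_k\ge P_1\cdots P_r$ and $\sum_S\prod_{k\in S}\lambda_kP_k\le1/r!$. Take $F=\Sigma^{1/2}$ and use $r!\ge(r/e)^r$. ∎

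*Proof of (4):* Choose a large prime $p\equiv1\pmod{2m}$ and $\omega\in\mathbb F_p$ with $\omega^m=-1$. Let $\bar B=B(\omega)$. Each maximal minor of $B$ has a nonzero integer resultant with $x^m+1$. Hence all maximal minors of $\bar B$ are nonzero when $p$ is large.

Using integer representatives of the powers of $\omega$, define
$$\mathbf v=\frac1p\sum_{j=0}^{m-1}\omega^{-j}x^j,\qquad\Lambda_p=\mathcal O+\mathbb Z\mathbf v.$$
The map $a\mapsto a\mathbf v$ identifies $\mathbb F_p$ with $\Lambda_p/\mathcal O$, and
$$x\mathbf v\equiv\omega\mathbf v\pmod{\mathcal O}.\tag{5}$$
By Minkowski's theorem, $\Lambda_p$ contains a nonzero $\mathbf w$ with $\|\mathbf w\|\le\sqrt m\,p^{-1/m}$. The vectors $\mathbf w,x\mathbf w,\dots,x^{m-1}\mathbf w$ lie in $\Lambda_p$ and have equal norms. They are linearly independent because $\mathbb Q[x]/(x^m+1)$ is a field. Thus the covering radius of $\Lambda_p$ tends to zero as $p\to\infty$.

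*Storage:* Let $L=K\ell$. Map each message linearly and bijectively to $\ell$ codewords of the MDS code $\ker\bar B$. The share $W_i^{(k)}\in\mathbb F_p^\ell$ lists their $k$th coordinates.

*Query:* The transmission consists of blocks of $rm$ channel uses. For each block, the user draws fresh independent uniform vectors $\mathbf b_1,\dots,\mathbf b_M,\mathbf c_1,\dots,\mathbf c_N\in\mathbb F_p^\ell$. It also draws independent dithers $\mathbf d_k$, uniform on $[-\frac12,\frac12)^m$. Database $k$ receives $\mathbf d_k$ and
$$\mathbf q_{k,i}=\mathbf b_i+\mathbf 1\{i=\theta\}\,\mathbf c_k,\qquad i\in[M].$$
These vectors are jointly uniform for every $\theta$, so the scheme is private.

*Answers:* Database $k$ computes $a_k=\sum_i\langle\mathbf q_{k,i},W_i^{(k)}\rangle$ and sends
$$\mathbf x_k=\frac{\sqrt{12}}{h_k}\,FB_k\big([a_k\mathbf v+\mathbf d_k]\bmod\mathbb Z^m\big).$$
The reduced vector has covariance $I/12$, so Lemma 4 gives the power constraint.

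*Decoding:* Put $\Lambda_c=\sqrt{12}F\mathbb Z^{rm}$ and $\Lambda_f=\sqrt{12}F\Lambda_p^r$. By (5),
$$\mathbf y-\sqrt{12}F\sum_kB_k\mathbf d_k\equiv\sqrt{12}F(s_1\mathbf v,\dots,s_r\mathbf v)+\mathbf z\pmod{\Lambda_c},$$
where $\mathbf s=\sum_k\bar B_ka_k\in\mathbb F_p^r$. The contribution of the $\mathbf b_i$ to $(a_1,\dots,a_N)$ lies in $\ker\bar B$. Therefore
$$\mathbf s=\sum_k\bar B_k\langle\mathbf c_k,W_\theta^{(k)}\rangle.$$

Two distinct values of $W_\theta$ differ in at least $r+1$ shares, and the corresponding columns of $\bar B$ span $\mathbb F_p^r$. The resulting difference in $\mathbf s$ is thus uniform, independently across blocks. By (F2) and (2), every rate below
$$\frac1{rm}\log|\det F|-\frac12\log\frac{2\pi e}{12}-\frac12\log\big(1+\sigma^2(\Lambda_f)\big)$$
is achievable. The last term vanishes as $p\to\infty$. Lemma 4 and $\frac12\log(128\pi e^2/6)<4.48$ now give (4). ∎

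## V. A Smaller Gap at High Power

We now give each database many coordinates of a long code and assign the coordinates at random. Every fixed set of databases then looks like a random erasure pattern, which a polar code corrects almost completely.

### A. The Determinant of a Polar Code

Define
$$\psi(u)=-u\log u+\tfrac54(u-u^{3/2}),\qquad\Phi(u)=\psi(u)+\psi(1-u).$$
Then
$$g(\alpha)=\frac{\Phi(\alpha)}{2\alpha}+\frac12\log\alpha.\tag{6}$$

**Lemma 5:** *Fix $0<\alpha<1$ and a prime $p$. As $T=2^\nu\to\infty$, there are $\rho\times T$ integer matrices $B$ of full row rank such that:*

1. *$\rho=\alpha T+o(T)$.*
2. *$\log\det(BB^T)\le T\Phi(\alpha)+o(T)$.*
3. *If each column is kept independently with probability $\alpha$, the expected rank over $\mathbb F_p$ of the kept columns is $\rho-o(T)$.*

*Proof:* Let $\mathbf g_{+1}=(1,1)$ and $\mathbf g_{-1}=(0,1)$. For $\xi\in\{\pm1\}^\nu$, put $\mathbf g_\xi=\mathbf g_{\xi_1}\otimes\dots\otimes\mathbf g_{\xi_\nu}$ and
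$$Z_0=\alpha,\qquad Z_i=Z_{i-1}+\xi_iZ_{i-1}(1-Z_{i-1}).$$
For uniform $\xi$, this is the erasure martingale of [15], which satisfies $\mathbb E\sqrt{Z_\nu(1-Z_\nu)}\le(3/4)^{\nu/2}$. Let $B$ consist of the rows indexed by $\mathcal F=\{\xi:Z_\nu>1/2\}$. Then
$$\mathbb E|\mathbf 1_{\mathcal F}-Z_\nu|\le(3/4)^{\nu/2},\tag{7}$$
which proves the first claim.

For the third, order the rows lexicographically with $+1$ first, and regard the kept coordinates as unknown. In a pair $(u_1,u_2)$, the sum is unknown exactly when at least one entry is unknown. Given the sum, $u_2$ is unknown exactly when both entries are. By recursion, over any field, the restriction of $\mathbf g_\xi$ lies outside the span of the earlier restricted rows with probability $Z_\nu$. The expected rank is therefore at least $T\,\mathbb E[\mathbf 1_{\mathcal F}Z_\nu]=\rho-o(T)$.

For the second, note that $Z_\nu$ is increasing in each $\xi_i$. Hence $\mathcal F$ is closed under changing $-1$ to $+1$. Replacing every factor $\mathbf g_{-1}$ by $\mathbf g_{-1}-\frac12\mathbf g_{+1}$ is thus a triangular row operation on $B$ with unit diagonal. The new rows are orthogonal, with squared norms $2^{\xi_1+\dots+\xi_\nu}$. By (7) and the martingale property,
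$$
\begin{aligned}
\frac1T\log\det(BB^T)&=\mathbb E\Big[\mathbf 1_{\mathcal F}\sum_i\xi_i\Big]=\mathbb E\Big[Z_\nu\sum_i\xi_i\Big]+o(1)\\
&=\sum_{i=0}^{\nu-1}\mathbb E[Z_i(1-Z_i)]+o(1).
\end{aligned}
$$
Appendix C shows that
$$Z_i(1-Z_i)\le\Phi(Z_i)-\mathbb E[\Phi(Z_{i+1})|Z_i].\tag{8}$$
Since $\Phi\ge0$, the sum is at most $\Phi(\alpha)$. ∎

### B. Coding Scheme

*Proof of Theorem 2:* For large $P$, choose a prime $p$ with $\log P\le p^2/(NP)\le4\log P$. Take $B$ from Lemma 5 with $\alpha=r/N$.

*Storage:* Assign each column independently to a uniform database. There are finitely many $r$-sets $S$. So, for some assignment, every database has $T/N+o(T)$ columns and every $B_S$ has rank $\rho-o(T)$ over $\mathbb F_p$.

Add zero columns so that each database has exactly $d=T/N+o(T)$ columns, with $rd\ge\rho$. Let $\tilde B$ be obtained by also adding $rd-\rho$ zero rows. Each square matrix $\tilde B_S$ has corank at most some $\tau=o(T)$. Consider
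$$B'=\tilde B+UV,$$
where $U$ is $rd\times\tau$ and $V$ is $\tau\times Nd$. Each $\det B'_S$ is a nonzero polynomial in the entries of $U$ and $V$. For all large $m$, these entries can be chosen in $\mathbb F_{p^m}$ so that every $B'_S$ is invertible. Then $\ker B'$ is an MDS code with $d$ symbols per database.

Divide each message into many segments. Store each segment as $r$ codewords of $\ker B'$, called stripes.

*Query:* Each segment is retrieved in $K$ steps, whose queries are all sent in advance. For step $j$, draw a fresh uniform array in $\mathbb F_p^{M\times r}$. For $l\in[r]$, database $j+l-1$ receives this array with entry $(\theta,l)$ increased by one. The other databases receive it unchanged. Each query is uniform, so privacy holds.

Each database combines its shares of the $Mr$ stripes with the coefficients it receives. Together, the results form a vector $\mathbf a\in\mathbb F_{p^m}^{Nd}$. It equals a codeword plus $r$ desired shares at known databases, so $\mathbf s=B'\mathbf a$ reveals those shares. The $K$ steps give $K$ distinct shares of each stripe. It remains to deliver $\mathbf s$, which takes two phases.

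*First phase:* Choose $\Lambda\subset\mathbb R^m$ as in (F1), scaled so that $\sigma^2(p\Lambda)=NP$. Identify $\mathbb F_{p^m}$ additively with $\Lambda/p\Lambda$, and let $F=(BB^T)^{-1/2}$. These matrices act on vectors whose entries lie in $\mathbb R^m$.

With independent uniform dithers $\mathbf d_i$ supplied by the user, put $\mathbf u_i=[a_i+\mathbf d_i]\bmod p\Lambda$. Each database sends its contribution to $FB\mathbf u$. This takes $\rho m$ channel uses at total power $NP$, since $\|FB\|_{\mathrm F}^2=\rho$. Shifting the roles of the databases cyclically across segments, in both storage and retrieval, gives each database power $P$.

After removing the dithers, the user has the channel of Lemma 1 with input $FB\mathbf a$ and lattices
$$\Lambda_f=F\Lambda^\rho,\qquad\Lambda_c=F(p\Lambda)^\rho.$$
To bound $\sigma^2(\Lambda_f)$, let $\mathbf e$ have independent entries, uniform on the Voronoi region of $\Lambda$. Since $B$ is integral and has full row rank, $FB\mathbf e$ is uniform modulo $\Lambda_f$. Reduction to the Voronoi region cannot increase its norm, so $\sigma^2(\Lambda_f)\le NP/p^2$.

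The vector $\mathbf s$ is determined by $B\mathbf a$ and the $\tau$ symbols $V\mathbf a$. Let $T$ and then $m$ grow. By (1) and Lemma 5, the remaining entropy of $\mathbf s$ per first-phase channel use is asymptotically at most
$$E=\frac12\log\Big(1+\frac{p^2}{NP}\Big)+\frac{\Phi(\alpha)}{2\alpha}=O(\log\log P).$$

*Second phase:* For each step and cyclic shift, the segments are i.i.d. By (F3), the user needs only a linear hash of the vectors $\mathbf s$, of rate arbitrarily close to $E$. This hash is a sum over $\mathbb F_p$ of $N$ vectors, one known to each database.

The databases encode their vectors with a common linear code. They send the symbols as centered integers scaled by $2\sqrt P/p$, and the user reduces modulo $2\sqrt P$. By (2) and (F2), the sum is delivered at a rate $R_2\ge\frac12\log P-O(1)$.

*Rate:* The two phases achieve every rate below
$$\frac{\log p}{1+E/R_2}\ge\log p-E\,\frac{\log p}{R_2}\ge\log p-E-o(1).$$
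The right side is $\frac12\log(NP)-\Phi(\alpha)/(2\alpha)-o(1)$ as $P\to\infty$. By (6), it equals $\bar C-g(\alpha)-o(1)$. ∎

## VI. PIR With Storage Above the MDS Point

The leading digits of a channel codeword use almost all the power and almost none of the storage. We replicate them and retrieve them with the two-group scheme of [7]. The remaining digits are stored with an integer erasure code. They are retrieved with the signed queries that [7] introduced for symmetric PIR.

*Proof of Theorem 3(a):* Fix $0<\epsilon<1$. Choose $\Lambda\subset\mathbb R^m$ with $2\pi eG(\Lambda)\le1+\epsilon$, and scale it so that $\sigma^2(\Lambda)=(1-\epsilon)\tilde h_1^2P$. Let $q_1$ be a large integer independent of $P$, and let $q_2$ be the least odd integer above $\sqrt P$. Put $\Lambda_f=\Lambda/(q_1q_2)$. For large $q_1$, we have $\sigma^2(\Lambda_f)\le\epsilon$.

Fix a basis of $\Lambda$ that scales with it, and use the corresponding basis of $\Lambda_f$. Let $\mathcal U$ be the set of points of $\Lambda_f$ whose coordinates have magnitude less than $q_2/2$. Consider the memoryless channel
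$$(\mathbf v,\mathbf u)\longmapsto[\mathbf v\pm\mathbf u+\mathbf z]\bmod\Lambda,\qquad\mathbf v\in(q_1^{-1}\Lambda)/\Lambda,\quad\mathbf u\in\mathcal U,\tag{9}$$
where the sign is random and known to the receiver. For either sign, $(\mathbf v,\mathbf u)\mapsto\mathbf v\pm\mathbf u$ is a bijection onto $\Lambda_f/\Lambda$. By (2), this channel has reliable codes, with distinct codewords, at all rates below
$$R=\frac12\log\frac{(1-\epsilon)\tilde h_1^2P}{(1+\epsilon)^2}.$$

*Storage:* Encode each message with such a code. Every database stores all the symbols $\mathbf v$. Divide the symbols $\mathbf u$ into groups $(\mathbf u_1,\dots,\mathbf u_K)$. For each group, let $f$ be the vector polynomial of degree less than $K$ with $f(j)=\mathbf u_j$. Database $k$ stores $f(k)$.

Interpolation at consecutive integers gives integer coefficients at every integer point. Thus $f(k)\in\Lambda_f$, and its coordinates are $O(q_2)$. Any $K$ databases recover the codeword, and hence the message. A share takes $\frac1{2K}\log P+O(1)$ bits per channel use, while $R=\frac12\log P+O(1)$. The storage constraint therefore holds for large $P$.

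*Retrieving $\mathbf v$:* The user draws $\mathbf b$ uniformly from $\mathbb Z_{q_1}^M$ and draws two independent uniform dithers. Group $\mathcal S_1$ receives $\mathbf b$ with entry $\theta$ increased by one, and group $\mathcal S_2$ receives $-\mathbf b$. Each group combines the stored symbols with these coefficients, adds its dither, and reduces modulo $\Lambda$.

Database $k\in\mathcal S_j$ sends the result multiplied by $\operatorname{sgn}(h_k)/\tilde h_j$. Its power is at most $(1-\epsilon)P$. After the dithers are removed, the received sum is the desired $\mathbf v$ modulo $\Lambda$.

*Retrieving $\mathbf u_j$:* The coefficients $c_k=(-1)^k\binom K{k-1}$ satisfy $\sum_{k=1}^{K+1}c_kf(k)=0$. For each symbol, the user draws a fresh uniform $\boldsymbol\beta\in\{\pm1\}^M$. Database $j$ receives this vector with entry $\theta$ negated. The other databases in $[K+1]$ receive it unchanged.

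Write $\beta_{k,i}$ for the signs received by database $k$, and $f_i$ for the polynomial of message $i$. In the channel uses that carry the corresponding $\mathbf v$, database $k\le K+1$ adds the signal
$$\frac{c_k}{2c_jh_k}\sum_{i=1}^M\beta_{k,i}f_i(k).$$
These signals sum at the receiver to $-\beta_\theta f_\theta(j)$, which is the desired $\mathbf u_j$ with a known sign.

Their powers are $O(MP/q_1^2)$, with a constant independent of $P$ and $q_1$. This is at most $\epsilon P$ once $q_1$ is large. The dithers make the two layers uncorrelated, so the power constraint holds.

*Privacy and decoding:* Each database sees independent uniform coefficients, signs and dithers, whatever the value of $\theta$. The user sees exactly the channel (9). Letting $\epsilon\to0$ completes the proof. ∎

## VII. Comparison Between the Schemes

Consider unit gains, MDS storage and many messages. Separation, using [3] together with a MAC code, achieves
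$$R_{\rm sep}=\Big(1-\frac KN\Big)\frac12\log(1+NP).$$
The direct extension of [6], [7] computes one parity check at a time, with $K+1$ active databases at power $NP/(K+1)$. The computation rate of [9] is then
$$R_{\rm dir}=\frac12\log^+\frac{1+NP}{K+1}.$$

For $K=N/2$ and fixed $P$, $R_{\rm sep}$ grows as $\frac14\log N$ and $R_{\rm dir}$ stays bounded. Theorem 1 gives the optimal growth $\frac12\log N$.

At high power, separation loses a fraction of the pre-log, while the direct scheme has gap $\frac12\log(r(K+1)/N)$ from $\bar C$. The direct scheme is preferable for short codes, and its gap is zero when $K=N-1$. At a fixed code rate, however, its gap is unbounded. For $(N,K)=(100,50)$ it is about 2.34 bits, against less than 0.87 bit in Theorem 2.

## VIII. Conclusion

For unit gains and code rates bounded away from one, we determined the many-message capacity of MDS-coded PIR over the Gaussian MAC to within a constant at every power. The same holds in expectation under Gaussian fading. For a fixed number of messages and high power, any fixed fraction of additional storage recovers the two-group rate of replicated databases.

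The exact capacity at the MDS point remains open in general. Our achievability results use specially designed storage codes and make no claim for a prescribed code, such as a Reed–Solomon code. Query length and decoding complexity were not optimized.

## Appendix A: Converse Proofs

Let $\mathbf t_k=c\,\mathbf x_k+\mathbf n_k$, where $\mathbf n_k\sim\mathcal N(0,\sigma^2I)$ is independent of $Q$ and the messages. Let $\mathcal D$ be the contents of any fixed, possibly empty, set of databases. As in [8],
$$I(W_\theta;\mathbf t_k|Q,\mathcal D)=\frac1M\sum_{i=1}^MI(W_i;\mathbf t_k|Q_k,\mathcal D)\le\frac n{2M}\log\Big(1+\frac{c^2P}{\sigma^2}\Big).\tag{10}$$
The equality holds because $\mathbf t_k$ depends on $Q$ only through $Q_k$, whose law is the same for every demand. The messages are independent given $\mathcal D$, so the sum is at most $I(W_1,\dots,W_M;\mathbf t_k|Q_k,\mathcal D)$. The Gaussian capacity bound then gives the inequality.

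By Fano's inequality, it suffices in each case to bound $I(W_\theta;\mathbf y|Q)/n$.

*Proof of (3):* For the $K$ databases $k>r$, give the user $\mathbf t_k=h_k\mathbf x_k+\mathbf n_k$ with fresh independent noises. Denote this collection by $\mathbf t$. Any $K$ shares of a message are independent, so these $\mathbf t_k$ are independent given $(W_\theta,Q)$. Hence, by (10),
$$I(W_\theta;\mathbf t|Q)\le\sum_{k>r}I(W_\theta;\mathbf t_k|Q)\le\frac n{2M}\sum_{k>r}\log\Big(1+\frac{P_k}{\sigma^2}\Big).$$
Since $K\ge2$, the answers are pairwise independent given $Q$. The vector
$$\mathbf y-\sum_{k>r}\mathbf t_k-\sum_{k\le r}h_k\mathbb E[\mathbf x_k|Q]$$
therefore has power at most $1+\sum_{k\le r}P_k+K\sigma^2$. Also, $h(\mathbf y|W_\theta,\mathbf t,Q)\ge h(\mathbf z)$. Thus
$$I(W_\theta;\mathbf y|\mathbf t,Q)\le\frac n2\log\Big(1+\sum_{k\le r}P_k+K\sigma^2\Big).$$
Add the two bounds, let $M\to\infty$, and then let $\sigma\to0$. ∎

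*Proof of Theorem 3(b):* Put $H=\sum_k|h_k|$ and $w_k=|h_k|/H$. Take $\mathbf t_k=\operatorname{sgn}(h_k)H\mathbf x_k+\mathbf n_k$, with fresh noise of variance $\Gamma/M$. By (10), for each $k$,
$$\frac1nI(W_\theta;\mathbf y|Q)\le\frac{\log(1+M)}{2M}+\frac12\log\frac{\mathbb E\|\mathbf y-\mathbf t_k/2\|^2}n.$$
Since $\sum_kw_k\mathbb E\langle\mathbf y,\mathbf t_k\rangle=\mathbb E\|\mathbf y\|^2-n$,
$$\sum_kw_k\mathbb E\|\mathbf y-\mathbf t_k/2\|^2=n+\frac14\sum_kw_k\mathbb E\|\mathbf t_k\|^2\le n+\frac{n\Gamma}4\Big(1+\frac1M\Big).$$
Choose a $k$ whose term does not exceed this average. ∎

*Proof of Theorem 3(c):* Give the user the contents $\mathcal D$ of databases $2,\dots,N$. They carry at most $(N-1)\mu L\log p$ bits about $W_\theta$. Given $(Q,\mathcal D)$, observing $\mathbf y$ is equivalent to observing $h_1\mathbf x_1+\mathbf z$. By (10),
$$\big(1-(N-1)\mu\big)C_M(N,\mu)\le\frac{\log(1+P_1)}{2M}.\qquad∎$$

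## Appendix B: Proof of Corollary 1

Let $\gamma=\Delta-0.02\ge5.48$. For all $u>0$,
$$\tfrac12\log(1+u)-\max\{0,\tfrac12\log u-\gamma\}\le\tfrac12\log(1+4^\gamma)\le\Delta.$$
Let $\mathrm{AM}$ and $\mathrm{GM}$ be the arithmetic and geometric means of $\eta_1^2,\dots,\eta_r^2$, where $\eta_k=\sqrt{2/\pi}\,|h_k|$. By (4),
$$\bar C-C_M(K,1/K)\le\Delta+\tfrac12\log(\mathrm{AM}/\mathrm{GM}).$$
This proves the claim for unit gains.

For Gaussian gains, let $U_k$ be the half-normal distribution function evaluated at $|h_k|$. The $U_k$ are uniform order statistics. The half-normal density is at most $\sqrt{2/\pi}$, and its hazard rate is at least $\sqrt{2/\pi}$. Hence
$$U_k\le\eta_k\le-\ln(1-U_k).$$
Since $\mathbb E\ln U_k=-\sum_{j=k}^N1/j$, averaging over $k\le r$ gives
$$\mathbb E\ln\mathrm{GM}\ge-2-2\ln(N/r).$$

If $r\le N/2$, then $-\ln(1-U_r)$ is a sum of $r$ independent exponentials with means at most $2/N$. This gives $\mathbb E\,\mathrm{AM}\le8r^2/N^2$. If $r>N/2$, the same bound follows from $\mathbb E\,\mathrm{AM}\le2/\pi$. By Jensen's inequality,
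$$\mathbb E\,\tfrac12\log(\mathrm{AM}/\mathrm{GM})\le\tfrac12\log(8e^2)<3.\qquad∎$$

## Appendix C: Proof of (8)

For $0<y\le1$, let
$$J(y)=\tfrac12\big[(1+y)\log(1+y)+(1-y)\log(1-y)\big]=\sum_{k\ge1}c_ky^{2k},$$
where $c_k=1/(2k(2k-1)\ln2)$ and $\sum_kc_k=J(1)=1$. The bound $\frac1{2k(2k-1)}\le\frac1{4k-3}-\frac1{4k+1}$ gives
$$\sum_{k\ge j+2}c_k\le\frac1{(4j+5)\ln2}\le\frac2{9\ln2}\binom{2j}j4^{-j}.$$
The second inequality holds because $(4j+5)\binom{2j}j4^{-j}$ equals $5$ at $j=0$, equals $9/2$ at $j=1$, and increases thereafter. Consequently,
$$1-\frac{J(y)}{y^2}=(1-y^2)\sum_{j\ge0}y^{2j}\sum_{k\ge j+2}c_k\le\frac{2\sqrt{1-y^2}}{9\ln2}\le\frac{15}{32}\sqrt{1-y}.$$

Given $Z_i=u$, put $y=1-u$. Then $Z_{i+1}=u(1\pm y)$ with equal probabilities. Using $\frac12[(1+y)^{3/2}+(1-y)^{3/2}]\ge1+\frac38y^2$,
$$\psi(u)-\mathbb E\psi(Z_{i+1})\ge uJ(y)+\tfrac{15}{32}u^{3/2}y^2\ge u(1-u)^2.$$
The process $1-Z_i$ obeys the same recursion, so
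$$\psi(1-u)-\mathbb E\psi(1-Z_{i+1})\ge(1-u)u^2.$$
Adding the two inequalities gives (8). ∎
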